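# THE RANDOM SEARCH FORMULA AS A SHARP UPPER BOUND FOR CIRCULAR GAUSSIAN AND RELATED MOVING TARGETS

Claude

*Autonomous unpublished manuscript*

Let $X_0,\ldots,X_T$ be the positions of a target moving in the plane. At time $t$ a searcher inspects a set of area $m(t)$, of any shape, and detects the target if it lies in that set. Suppose that the two coordinates of the target are independent Gaussian processes with a common covariance function and variance $\sigma_t^2>0$, and put $\alpha(t)=2\pi\sigma_t^2$. Theorem 1 shows that, whatever the correlation over time, no plan has detection probability greater than
$$1-\exp\Big(-\sum_{t=0}^T m(t)/\alpha(t)\Big).$$
For every choice of $m$ and $\alpha$, some target and plan attain this bound. The theorem also covers non-Gaussian targets. It holds with $\alpha(t)=\pi\Sigma_{tt}$ whenever the target has a joint density $p$ such that $\log p(x)+\langle\Sigma^{-1}x,x\rangle$ is plurisubharmonic, where $\Sigma$ is a positive definite Hermitian matrix.

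In the special case of a circular Gaussian target with a joint density, we find necessary and sufficient conditions for a definite-range plan to be optimal under a total budget. We also show that complex planks of given total cross section cover the most volume of a ball when they form a single central round plank.

**1. Introduction.** In this paper we ask how much can be gained against a moving target by coordinating a search perfectly. Stone (1979) characterized optimal plans for very general target motions, on the assumptions that the detection function is concave and that effort is infinitely divisible in space. He singled out divisibility as the main limitation of that theory. Without it his conditions cease to be sufficient (Washburn (1980)), and choosing a best searcher path is NP-hard (Trummel and Weisinger (1986)). Upper bounds are then needed to judge a plan. Bounds such as that of Washburn (1981) are computed numerically from a trial plan.

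The most efficient sensor is the definite-range sensor, which detects with certainty inside a set and never outside it. Its looks can be fitted together so that few target tracks are examined twice. If the density of $X_t$ is at most $1/\alpha(t)$, the union bound limits the detection probability to the coverage
$$c=\sum_t m(t)/\alpha(t).$$
This says nothing once $c\ge1$. For general targets nothing better is true, since a stationary, uniformly distributed target can be searched exhaustively. The smaller value $1-e^{-c}$ is the random search formula of Koopman (1956), which describes looks placed without coordination. By Jensen's inequality it bounds all plans with an exponential detection function, but that argument does not apply to definite-range looks.

Theorem 1 shows that for a large class of targets the random search formula, with the areas $\alpha(t)$ of §2, bounds every plan. The class contains the circular versions of the usual Gaussian models: Brownian motion, Ornstein–Uhlenbeck motion and its integral, and constant velocity with normal errors. For these, $1/\alpha(t)$ is exactly the maximum of the density of $X_t$. The class also contains every positive smooth joint density whose logarithm has Hessian bounded below. No Markov property, concavity or divisibility is assumed.

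The closest earlier results lie outside search theory. In the space of target tracks, the tracks detected by one look form a cylinder over a planar set, called a complex plank. Ball (2001) proved a covering theorem for central round complex planks. Glazyrin, Karasev and Polyanskii (2022) extended it to arbitrary ones: planks covering a ball of radius $r$ have total cross section at least $\pi r^2$. In our setting this says that some track of bounded norm escapes, but not with what probability.

Theorem 2 gives the exact minimum of the uncovered volume. It is the complex counterpart of a problem of Bezdek (2013) on real planks, recently solved by Bakaev and Polyanskii (2026). For a stationary target, theorem 1 reduces to the Faber–Krahn inequality of Nicola and Tilli (2022), in the subharmonic form of Kulikov, Nicola, Ortega-Cerdà and Tilli (2022). Thus theorem 1 contains both that inequality and the complex plank theorem.

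The proof uses plurisubharmonic envelopes as developed by Bedford and Taylor (1976), Berman (2009), and Ross and Witt Nyström (2017). Lemma 1 is an identity of the kind found by Duistermaat and Heckman (1982) and by Berndtsson and Andersson (1982). The Ornstein–Uhlenbeck semigroup was applied to plurisubharmonic functions by Barthe and Cordero-Erausquin (2022). The device of centering planks by adding a variable appears in Glazyrin, Karasev and Polyanskii (2022). We prove the forms of these tools that we need.

The main restriction on our results concerns targets that are not circular Gaussian. For them, the area $\alpha(t)$ that we obtain may be smaller than the reciprocal of the peak density.

In §2 we state the problem. In §3 we construct a probability measure carried by the undetected tracks. In §4 we prove the bound and extend it to $n$-space and to a searcher who follows a path. §5 treats circular Gaussian targets.

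**2. Problem statement.** We identify the plane with $\mathbb C$. We write $|A|$ for the area of a planar set, $\operatorname{vol}$ or $dz$ for Lebesgue measure on $\mathbb C^N$, and $\langle z,a\rangle=\sum_j z_j\bar a_j$. Let
$$\gamma_\lambda(dz)=(\lambda/\pi)^Ne^{-\lambda|z|^2}\,dz\quad\text{for }\lambda>0,\qquad \gamma=\gamma_1 .$$

A *search plan* is a sequence $A=(A_0,\ldots,A_T)$ of Borel subsets of $\mathbb C$. The sets may be random, with jointly measurable indicators, provided that $A$ is independent of the target. The effort at time $t$ and the probability of detection are
$$m(t)=E|A_t|<\infty,\qquad P_T[A]=\Pr\{X_t\in A_t\text{ for some }t\}.$$
A plan with nonrandom sets is a *definite-range plan*.

Suppose that a sensor detects a target at $y$ with probability $q_t(y)$, independently at different times. It is represented by $A_t=\{y:q_t(y)>U_t\}$, with $U_t$ independent and uniform on $[0,1]$, and then $m(t)=\int q_t$. Taking $q_t=1-e^{-\psi(\cdot,t)}$ gives Stone's exponential model, with $m(t)\le\int\psi(y,t)\,dy$. Constraints on the shape or movement of the sets only reduce the family of plans.

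An upper semicontinuous function from $\mathbb C^N$ to $[-\infty,\infty)$ is *plurisubharmonic* (psh) if it is subharmonic or identically $-\infty$ on each complex line. Convex functions are psh. A $C^2$ function $w$ is psh exactly when its complex Hessian $Hw=(\partial_j\bar\partial_k w)$ is positive semidefinite. We use only elementary properties of these functions, for which see Klimek (1991).

We say that the target has *uncertainty areas* $\alpha(0),\ldots,\alpha(T)$ if
$$X_t=b_t+\langle Z,a_t\rangle,\qquad \alpha(t)=\pi|a_t|^2>0, \tag{2.1}$$
where $b_t\in\mathbb C$ and $a_t\in\mathbb C^N$ are constants, and $Z$ has a density $p$ on $\mathbb C^N$ such that
$$\log p(z)+|z|^2\quad\text{is psh.} \tag{2.2}$$
The dimension $N$ is arbitrary. A target may have several such representations, and larger areas give a stronger bound.

*Circular Gaussian targets.* We call the target *circular Gaussian* if (2.1) holds with $Z$ distributed as $\gamma$. Then $1/\alpha(t)$ is the maximum of the density of $X_t$. Suppose that the two coordinates are independent Gaussian processes with arbitrary means and a common covariance matrix $K$, possibly singular, with $K_{tt}=\sigma_t^2>0$. Then we may take $X=b+(2K)^{1/2}Z$, so that $\alpha(t)=2\pi\sigma_t^2$.

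*Targets with a joint density.* Suppose that $X=(X_0,\ldots,X_T)$ has a density $p_X$ and that
$$\log p_X(x)+\langle\Sigma^{-1}x,x\rangle\quad\text{is psh} \tag{2.3}$$
for a positive definite Hermitian matrix $\Sigma$. Taking $Z=\Sigma^{-1/2}X$ gives $\alpha(t)=\pi\Sigma_{tt}$.

Such a $\Sigma$ exists whenever $\log p_X$ is $C^2$ with Hessian bounded below, and in particular for every nondegenerate Gaussian target. For independent Gaussian coordinates with different covariance matrices $K_1,K_2$, one may take $\Sigma=4(K_1^{-1}+K_2^{-1})^{-1}$.

Condition (2.3) also survives Bayesian updating. Multiply $p_X$ by positive $C^2$ likelihoods $L_t(x_t)$ with $\Delta\log L_t\ge-4d_t$, where $d_t\ge0$. The posterior then satisfies (2.3) with $\Sigma^{-1}$ replaced by $\Sigma^{-1}+\operatorname{diag}(d_t)$.

**3. A measure carried by the undetected tracks.** In this section every look is a disc centered at the origin. Call a function $w$ on $\mathbb C^N$ *circular* if $w(e^{i\theta}z)=w(z)$ for all real $\theta$. Our aim is the following result.

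**PROPOSITION 1.** *Let $u_1,\ldots,u_k$ be nonzero vectors in $\mathbb C^N$, let $r_1,\ldots,r_k>0$, and put*
$$S=\{z:|\langle z,u_i\rangle|\ge r_i\text{ for all }i\},\qquad c=\sum_i r_i^2/|u_i|^2 .$$
*There is a probability measure $\mu$ on $\mathbb C^N$ with the following properties.*

(a) *$\mu\le e^c\,1_S\,\gamma$.*

(b) *$\int\Phi\,d\mu\ge\int\Phi\,d\gamma$ for every nonnegative circular psh function $\Phi$ of polynomial growth.*

(c) *The law of $|z|^2-c$ under $\mu$ is the law of $|z|^2$ under $\gamma$.*

By rescaling the $r_i$ we may assume that $|u_i|=1$.

*An integral identity.* Put $Dw=\sum_j z_j\partial_j w$. If $w$ is real and circular, then $Dw$ is real and equals $\frac12 z\cdot\nabla w$, where $\nabla$ is the real gradient. Let $\mathscr W$ be the class of real circular $C^1$ functions $w$ such that $\nabla w$ is Lipschitz and $Dw\ge\delta|z|^2-C$ for some $\delta>0$ and $C<\infty$. For $w\in\mathscr W$ the matrix $Hw$ is defined almost everywhere and is bounded. We write $\operatorname{adj}$ for the adjugate of a matrix.

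**LEMMA 1.** *Let $w\in\mathscr W$. Let $\eta$ be a smooth real circular function whose first and second derivatives have polynomial growth. Then*
$$\int e^{-Dw}\big[\operatorname{tr}(\operatorname{adj}(Hw)\,H\eta)-D\eta\,\det Hw\big]\,dz=0, \tag{3.1}$$
$$\int e^{-Dw}\det Hw\,dz=\pi^N. \tag{3.2}$$

PROOF. Suppose first that $w$ is smooth. Let $C_{jk}$ be the cofactor of the entry $\partial_j\bar\partial_kw$ of $Hw$. Then
$$\sum_k\bar\partial_kC_{jk}=0,\qquad \sum_kC_{jk}\,\partial_l\bar\partial_kw=\delta_{jl}\det Hw,\qquad \bar\partial_kDw=\sum_l z_l\,\partial_l\bar\partial_kw .$$
The first relation is the usual divergence identity for the cofactors of a Jacobian, applied to the functions $\partial_jw$ and the commuting derivations $\bar\partial_k$. Together the three relations show that the integrand in (3.1) equals
$$\sum_k\bar\partial_k\Big(e^{-Dw}\sum_jC_{jk}\,\partial_j\eta\Big).$$
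Both the integrand and the expressions in parentheses are bounded by a polynomial times $e^{-\delta|z|^2}$. The divergence theorem on large balls gives (3.1).

Now put $w_s=(1-s)|z|^2+sw$ for $0\le s\le1$. The derivative in $s$ of $\int e^{-Dw_s}\det Hw_s\,dz$ is the left side of (3.1) for $w_s$ and $\eta=w-|z|^2$. It therefore vanishes. At $s=0$ the integral is $\pi^N$, which proves (3.2).

For general $w\in\mathscr W$, convolve with radial mollifiers. The resulting functions are circular, their gradients converge uniformly to $\nabla w$, and their Hessians converge boundedly almost everywhere. They belong to $\mathscr W$ with common constants. Dominated convergence completes the proof. ∎

*The envelope.* For $r>0$ define
$$g_r(s)=\begin{cases}s^2&\text{for }0\le s\le r,\\ r^2+r^2\log(s^2/r^2)&\text{for }s\ge r.\end{cases}$$
Then $0\le g_r(s)\le s^2$, and $g_r$ is an increasing convex function of $\log s$. Hence $g_r(|\cdot|)$ is psh in any dimension. Set
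$$f(z)=|z|^2-\sum_ig_{r_i}(|\langle z,u_i\rangle|).$$
This function is circular and has a Lipschitz gradient. It is smooth off the null set $\Gamma$ on which $|\langle z,u_i\rangle|=r_i$ for some $i$. Direct calculation gives
$$Hf=I,\qquad Df=|z|^2-c\qquad\text{on }S\setminus\Gamma. \tag{3.3}$$

Suppose instead that $z\notin\Gamma$ and $|\langle z,u_i\rangle|<r_i$. On the complex line through $z$ in the direction $u_i$, the function $|z|^2-|\langle z,u_i\rangle|^2$ is constant, and the remaining terms of $f$ are superharmonic. Therefore
$$Hf\text{ is not positive definite at any point outside }S\cup\Gamma. \tag{3.4}$$

Let $v$ be the supremum of all psh functions on $\mathbb C^N$ that are at most $f$.

**LEMMA 2.** *The function $v$ is psh and belongs to $\mathscr W$. At almost every point $z$ where $\det Hv>0$,*
$$z\in S,\qquad Hv\le I,\qquad Dv=|z|^2-c. \tag{3.5}$$

PROOF. For $0<\epsilon<1$ and a suitable constant $C_\epsilon$, the psh function $(1-\epsilon)|z|^2-C_\epsilon$ lies below $f$. Hence
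$$(1-\epsilon)|z|^2-C_\epsilon\le v\le|z|^2. \tag{3.6}$$
The upper semicontinuous regularization of $v$ is psh, and it lies below $f$ because $f$ is continuous. So it equals $v$, and $v$ is psh. Since $f$ is circular, so is $v$.

Let $K$ be a Lipschitz constant for $\nabla f$. For fixed $h\in\mathbb C^N$ the function
$$z\mapsto\tfrac12\big[v(z+h)+v(z-h)-K|h|^2\big]$$
is psh and at most $f$. It is therefore at most $v$. Thus $v-K|z|^2/2$ is midpoint concave and locally bounded, hence concave.

In the sense of distributions, the real Hessian of $v$ is then at most $KI$. It has nonnegative trace, so it is also at least $-(2N-1)KI$. Consequently $\nabla v$ is Lipschitz.

By (3.6), $v_0=v-|z|^2$ is $o(|z|^2)$ at infinity. For each $\delta>0$, Taylor's formula gives
$$v_0((1+\delta)z)-v_0(z)=2\delta\,Dv_0(z)+O(\delta^2|z|^2),$$
with a constant independent of $\delta$. Letting $|z|\to\infty$ and then $\delta\to0$ shows that $Dv_0=o(|z|^2)$. Hence $v\in\mathscr W$.

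By Rademacher's theorem, $v$ has a second-order Taylor expansion at almost every point, and $Hv\ge0$ almost everywhere. Let $z_0\notin\Gamma$ be such a point with $\det Hv(z_0)>0$. We claim that $v(z_0)=f(z_0)$.

Suppose not, and let $q$ be the Taylor polynomial of degree two at $z_0$. Fix $\delta>0$ with $Hv(z_0)\ge2\delta I$. For $\rho>0$ the polynomial
$$\tilde q(z)=q(z)-2\delta|z-z_0|^2+\delta\rho^2$$
is psh. If $\rho$ is small, then $\tilde q<v$ on the sphere $|z-z_0|=\rho$, and $\tilde q\le f$ inside it. Replace $v$ by $\max(v,\tilde q)$ inside the sphere. The result is a psh function below $f$ that exceeds $v$ at $z_0$, a contradiction.

Thus $f-v$ has a minimum at $z_0$. It follows that $\nabla v=\nabla f$ and $0<Hv\le Hf$ there. By (3.4) we have $z_0\in S$, and (3.3) gives the rest of (3.5). ∎

*Proof of proposition 1.* Define
$$\mu(dz)=\pi^{-N}e^{-Dv}\det Hv\,dz .$$
By (3.2) this is a probability measure, and (a) follows from (3.5). Applying (3.2) to $(1+s)v$ and using (3.5) gives
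$$\int e^{-s(|z|^2-c)}\,d\mu=(1+s)^{-N}=\int e^{-s|z|^2}\,d\gamma\quad\text{for }s>-1 .$$
This proves (c).

To prove (b), observe that $\operatorname{adj}(Hv)\ge(\det Hv)I$ almost everywhere. Where the determinant is positive this follows from $Hv\le I$, and where it vanishes it follows from $Hv\ge0$. If the function $\eta$ of lemma 1 is psh, (3.1) therefore yields
$$\int(\operatorname{tr}H\eta-D\eta)\,d\mu\le0. \tag{3.7}$$

Given $\Phi$ as in (b), let
$$\Phi_s(z)=\int\Phi\big(e^{-s/2}z+\sqrt{1-e^{-s}}\,y\big)\,\gamma(dy)\quad\text{for }s>0 .$$
This is the Ornstein–Uhlenbeck semigroup of $\gamma$. Each $\Phi_s$ is smooth, circular and psh. Its derivatives have polynomial growth, locally uniformly in $s$, and
$$\partial_s\Phi_s=\tfrac14\Delta\Phi_s-\tfrac12z\cdot\nabla\Phi_s=\operatorname{tr}H\Phi_s-D\Phi_s .$$
By (3.7), $\int\Phi_s\,d\mu$ is nonincreasing in $s$. In $L^1(\gamma)$, and hence by (a) in $L^1(\mu)$, the function $\Phi_s$ tends to $\Phi$ as $s\to0$ and to the constant $\int\Phi\,d\gamma$ as $s\to\infty$. This proves (b). ∎

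**4. The upper bound.** We now state and prove the main result.

**THEOREM 1.** *Suppose that the target has uncertainty areas $\alpha(0),\ldots,\alpha(T)$ in the sense of (2.1) and (2.2). Then every search plan $A$ with efforts $m(0),\ldots,m(T)$ satisfies*
$$P_T[A]\le1-\exp\Big(-\sum_{t=0}^T\frac{m(t)}{\alpha(t)}\Big). \tag{4.1}$$
*For any prescribed $m$ and $\alpha$, equality holds for some circular Gaussian target and some definite-range plan.*

PROOF. For equality, take independent circular Gaussian positions, and let $A_t$ be the disc of area $m(t)$ centered at $b_t$. Look $t$ then fails with probability $e^{-m(t)/\alpha(t)}$. We prove the inequality in three steps.

*Reduction to discs.* By conditioning on $A$ and applying Jensen's inequality, we may assume that the sets are nonrandom. Put $u_t=a_t/|a_t|$. Then $X_t\in A_t$ exactly when $\langle Z,u_t\rangle$ lies in $(A_t-b_t)/|a_t|$, a set of area $\pi m(t)/\alpha(t)$.

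By the Vitali covering theorem, a planar set of finite area can be covered by countably many open discs whose total area exceeds its own by as little as we please. The probability of missing all these discs is the limit of the probabilities of missing finitely many. It is therefore enough to consider
$$S=\{z:|\langle z,u_i\rangle-w_i|\ge r_i\text{ for }i=1,\ldots,k\},\qquad c=\sum_ir_i^2, \tag{4.2}$$
with unit vectors $u_i$ and centers $w_i\in\mathbb C$. Writing the law of $Z$ as $e^\varphi\gamma$ with $\varphi$ psh, we must show that
$$\int_Se^\varphi\,d\gamma\ge e^{-c}\int e^\varphi\,d\gamma. \tag{4.3}$$

*Logarithmic growth.* We first prove (4.3) for any psh $\varphi$ satisfying $\varphi(z)\le\beta\log(1+|z|^2)+C$ with $\beta>0$. Let $R>2\beta$ be an integer. On $\mathbb C^{N+1}$, with points $(\zeta,z)$, define
$$S_R=\{(\zeta,z):|\langle z,u_i\rangle-w_i\zeta/\sqrt R|\ge r_i\text{ for all }i\}. \tag{4.4}$$
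This set has the form required by proposition 1, with constant
$$c_R=\sum_i\frac{r_i^2}{1+|w_i|^2/R}\le c .$$

Let
$$\Phi(\zeta,z)=|\zeta|^{2R}\exp\varphi(\sqrt R\,z/\zeta)\quad\text{for }\zeta\ne0,\qquad\Phi(0,z)=0 .$$
This function is circular, and it is psh where $\zeta\ne0$. Moreover
$$0\le\Phi\le e^C|\zeta|^{2(R-\beta)}(|\zeta|^2+R|z|^2)^\beta .$$
So $\Phi$ has polynomial growth and is continuous at the points where $\zeta=0$. The submean inequality is trivial at those points, and hence $\Phi$ is psh everywhere. Parts (a) and (b) of proposition 1 give
$$\int_{S_R}\Phi\,d\gamma\ge e^{-c}\int\Phi\,d\gamma. \tag{4.5}$$

Fix $\zeta\neq0$ and put $\theta=|\zeta|^2/R$. If $z$ has law $\gamma$, then $y=\sqrt R\,z/\zeta$ has law $\gamma_\theta$. Also $(\zeta,z)\in S_R$ exactly when $y$ belongs to
$$S(\theta)=\{y:\sqrt\theta\,|\langle y,u_i\rangle-w_i|\ge r_i\text{ for all }i\}.$$
Dividing (4.5) by $R!$ we obtain
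$$E\,J_S(\theta_R)\ge e^{-c}E\,J(\theta_R),\qquad J_S(\theta)=\int_{S(\theta)}e^\varphi\,d\gamma_\theta,\quad J(\theta)=\int e^\varphi\,d\gamma_\theta ,$$
where $R\theta_R$ has the gamma distribution with shape $R+1$ and scale 1.

Both $J_S$ and $J$ are continuous on $(0,\infty)$ and bounded by a constant times $1+\theta^{-\beta}$. As $R\to\infty$, $\theta_R\to1$ in probability, and
$$E\,\theta_R^{-2\beta}=R^{2\beta}\,\Gamma(R+1-2\beta)/\Gamma(R+1)\to1 .$$
Uniform integrability gives $J_S(1)\ge e^{-c}J(1)$, which is (4.3).

*General densities.* Now let $p=\pi^{-N}e^{\varphi-|z|^2}$ be any probability density satisfying (2.2). For fixed $z$, the function $y\mapsto p(z+y)e^{|y|^2}$ has a psh logarithm and so is subharmonic. Averaging it against $\gamma$ gives $p(z)\le\pi^{-N}$. Thus $\varphi(z)\le|z|^2$.

Fix $0<\epsilon<\frac12$ and $L>0$, and choose $\rho$ with $\epsilon\rho^2>L$. The psh function $h(z)=(1-\epsilon)g_\rho(|z|)-L$ exceeds $(1-2\epsilon)\varphi$ near the sphere $|z|=\rho$. Hence
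$$\tilde\varphi=\begin{cases}\max\{(1-2\epsilon)\varphi,\,h\}&\text{for }|z|<\rho,\\ h&\text{for }|z|\ge\rho\end{cases}$$
is psh. It has logarithmic growth, so it satisfies (4.3). Furthermore
$$1_{\{|z|<\rho\}}\,e^{(1-2\epsilon)\varphi}\le e^{\tilde\varphi}\le e^{(1-2\epsilon)\varphi}+e^{(1-\epsilon)|z|^2-L}.$$
Letting $L\to\infty$ proves (4.3) for $(1-2\epsilon)\varphi$. Finally let $\epsilon\to0$, using $1+e^\varphi$ as a dominating function. This proves (4.3) and the theorem. ∎

The following paragraphs give extensions of theorem 1 and describe its limits.

*Superimposed motion.* Let $Y$ be any process such that $X$, $Y$ and the plan are independent. Searching for $X+Y$ with the sets $A_t$ is the same as searching for $X$ with the random sets $A_t-Y_t$. So (4.1) holds for $X+Y$, with the uncertainty areas of $X$.

*Euclidean $n$-space.* Let $n\ge2$. Suppose that the $n$ coordinates of the target are independent Gaussian processes with a common covariance function and variance $\sigma_t^2>0$. If $A_t\subset\mathbb R^n$ has expected volume $m(t)$, then
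$$P_T[A]\le1-\exp\Big(-\sum_{t=0}^T\frac{m(t)}{(2\pi\sigma_t^2)^{n/2}}\Big). \tag{4.6}$$
To see this, take the section of $A_t$ at the last $n-2$ coordinates of $X_t$. These sections are random planar sets, independent of the first two coordinates of the target. Their expected areas are at most $m(t)(2\pi\sigma_t^2)^{-(n-2)/2}$, and theorem 1 applies.

*A searcher who follows a path.* Let $\{X_t,\,0\le t\le T\}$ be a planar process with continuous paths. Suppose that on every finite set of times it has uncertainty areas given by one continuous positive function $\alpha$. The searcher follows a path $y$ with speed at most $V$ and detects the target as soon as $|X_t-y(t)|\le r$. For $U\ge0$, let $\varepsilon(U)$ be the probability that the target's path is not $U$-Lipschitz. Then every such searcher path has detection probability at most
$$1-\exp\Big(-\frac{\pi r^2}{\alpha(0)}-\int_0^T\frac{2rV+2\pi rU}{\alpha(t)}\,dt\Big)+\varepsilon(U). \tag{4.7}$$
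This is informative for targets with smooth tracks, such as constant-velocity and integrated Ornstein–Uhlenbeck targets.

For the proof, divide $[0,T]$ by points $t_j$ into intervals of length $\delta$. Let $G_j$ be the closed disc of radius $r$ about $y(t_j)$. Let $A_j$ be the closed $(r+U\delta)$-neighborhood of $y([t_j,t_{j+1}])$ with $G_j$ removed. The $\rho$-neighborhood of a curve of length $l$ has area at most $\pi\rho^2+2\rho l$, so
$$|A_j|\le(2rV+2\pi rU)\delta+O(\delta^2).$$
A target detected at time 0 has $X_0\in G_0$. A $U$-Lipschitz target first detected in $(t_j,t_{j+1}]$ has $X_{t_j}\in A_j$. Apply theorem 1 to the sets $G_0\cup A_0,A_1,A_2,\ldots$, and let $\delta\to0$.

*Limits of the result.* Inequality (4.6) fails for $n=1$. For a stationary normal target on the line, a central interval of small coverage $c$ detects with probability $c-O(c^3)$, which exceeds $1-e^{-c}$.

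For planar Gaussian targets that are not circular, we do not know whether $\alpha(t)$ can always be replaced by the reciprocal of the peak density of $X_t$. That statement would give the sharp bound for covering a real ball by cylinders with two-dimensional bases. Problems of this kind are discussed by Bezdek (2013) and by Akopyan, Karasev and Petrov (2019).

**5. The special case of a circular Gaussian target.** For these targets the bound holds ball by ball, and this allows us to identify the optimal plans. Write $B(s)=\{z\in\mathbb C^N:|z|^2\le s\}$, so that $\operatorname{vol}B(s)=\pi^Ns^N/N!$.

**THEOREM 2.** *Let $u_1,\ldots,u_k$ be unit vectors in $\mathbb C^N$, and let $A_1,\ldots,A_k$ be Borel subsets of $\mathbb C$ with total area $\pi c<\infty$. Put $S=\{z:\langle z,u_i\rangle\notin A_i\text{ for all }i\}$. Then*
$$\operatorname{vol}\big(S\cap B(s+c)\big)\ge\operatorname{vol}B(s)\quad\text{for }s\ge0. \tag{5.1}$$
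*Equality holds when $k=1$ and $A_1$ is a disc centered at the origin.*

PROOF. The equality statement follows from the substitution that replaces $|\langle z,u_1\rangle|^2$ by $|\langle z,u_1\rangle|^2-c$. For the inequality we may cover by discs, as before, and assume that $S$ has the form (4.2).

In the setting of proposition 1, let $I\subset[0,\infty)$ be a bounded interval. Integrate the function $1_I(|z|^2-c)\,e^{|z|^2-c}$ against $\mu$. By (a) and (c),
$$\operatorname{vol}\{z\in S:|z|^2-c\in I\}\ge\operatorname{vol}\{z:|z|^2\in I\}. \tag{5.2}$$

Apply (5.2) in $\mathbb C^{N+1}$ to the set $S_R\cap\{|\zeta|^2\ge R\}$, where $S_R$ is given by (4.4). The constant for this set is $R+c_R$. The right side of (5.2) is $\pi\int_I\operatorname{vol}B(s)\,ds$.

On the left side, rotate $z$ by the argument of $\zeta$ and put $\tau=|\zeta|^2-R$. The left side becomes $\pi$ times the measure of the set of $(\tau,z)$ satisfying
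$$\tau\ge0,\qquad \tau+|z|^2-c_R\in I,\qquad\big|\langle z,u_i\rangle-w_i\sqrt{1+\tau/R}\,\big|\ge r_i\quad\text{for all }i .$$
These sets are uniformly bounded. As $R\to\infty$ we have $c_R\to c$, and their indicators converge almost everywhere. In the limit, the substitution $s=\tau+|z|^2-c$ gives
$$\int_I\operatorname{vol}\big(S\cap B(s+c)\big)\,ds\ge\int_I\operatorname{vol}B(s)\,ds .$$
Both integrands are continuous and $I$ is arbitrary, so (5.1) follows. ∎

Now suppose that searching a unit of area at time $t$ costs $k_t>0$, and that the total budget is $M>0$. Call a definite-range plan *optimal* if it maximizes $P_T$ among definite-range plans with $\sum_tk_t|A_t|\le M$. Put $k^*=\min_tk_t\alpha(t)$.

**THEOREM 3.** *Suppose that the target is circular Gaussian and that $(X_0,\ldots,X_T)$ has a joint density. Then the maximum detection probability is $1-e^{-M/k^*}$. A definite-range plan is optimal if and only if the following three conditions hold.*

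(i) *Its cost is $M$, and $|A_t|=0$ whenever $k_t\alpha(t)>k^*$.*

(ii) *Each $A_t$ of positive area is, up to a null set, a disc centered at $EX_t$.*

(iii) *The positions $X_t$ for which $|A_t|>0$ are independent.*

*Proof of sufficiency.* Put $c_t=|A_t|/\alpha(t)$ and $c=\sum_tc_t$. Every plan within the budget has $c\le M/k^*$, with equality exactly when (i) holds. By theorem 1, $P_T[A]\le1-e^{-c}$. Under (ii) and (iii) the looks fail independently with probabilities $e^{-c_t}$, so equality holds. A single disc, searched at a time when $k_t\alpha(t)=k^*$, satisfies all three conditions. This proves sufficiency and gives the maximum.

*Proof of necessity.* An optimal plan must satisfy (i) and have $P_T[A]=1-e^{-c}$. Put
$$u_t=a_t/|a_t|,\qquad A_t'=(A_t-b_t)/|a_t|,$$
so that $|A_t'|=\pi c_t$. Let $S$ be the set of theorem 2 for these vectors and sets. For $\lambda>0$, (5.1) gives
$$\gamma_\lambda(S)=\Big(\frac\lambda\pi\Big)^N\int_0^\infty\lambda e^{-\lambda s}\operatorname{vol}\big(S\cap B(s)\big)\,ds\ \ge\ \int_c^\infty\lambda^{N+1}e^{-\lambda s}\frac{(s-c)^N}{N!}\,ds=e^{-\lambda c}.$$
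Equality holds for $\lambda=1$. The integrands therefore agree almost everywhere, and
$$\gamma_\lambda(S)=e^{-\lambda c}\quad\text{for all }\lambda>0. \tag{5.3}$$

We expand the left side of (5.3) by inclusion and exclusion as $\lambda\to0$. Since the target has a joint density, the $u_t$ are linearly independent. Under $\gamma_\lambda$, look $t$ succeeds with probability
$$\lambda c_t-\frac\lambda\pi\int_{A_t'}\big(1-e^{-\lambda|w|^2}\big)\,dw .$$
Two looks $s\ne t$ both succeed with probability
$$\frac{\lambda^2c_sc_t}{1-|\langle u_s,u_t\rangle|^2}+o(\lambda^2).$$
Any three looks all succeed with probability $O(\lambda^3)$. Comparing the terms of order $\lambda^2$ in (5.3), with monotone convergence for the single looks, we find
$$\frac{c^2}2=\sum_t\frac1\pi\int_{A_t'}|w|^2\,dw+\sum_{s<t}\frac{c_sc_t}{1-|\langle u_s,u_t\rangle|^2}. \tag{5.4}$$

Each term of the first sum is at least $c_t^2/2$, with equality only if $A_t'$ is a centered disc up to a null set. Each term of the second is at least $c_sc_t$, with equality only if $c_sc_t=0$ or $\langle u_s,u_t\rangle=0$. These lower bounds add up to $c^2/2$, so all of them are equalities. Conditions (ii) and (iii) follow. ∎

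Theorem 3 has a simple interpretation. A searcher with a definite-range sensor and a total budget gains nothing by dividing it among several times, however the looks are fitted together. If no two of the target's positions are independent, every such division is strictly worse than the best single look.

We close with a consequence for Gaussian tail probabilities. Let $(X_0,\ldots,X_T)$ be circular Gaussian with mean zero. Theorem 1, applied to centered discs, gives
$$\Pr\{|X_t|>r_t\text{ for all }t\}\ge\prod_t\Pr\{|X_t|>r_t\}. \tag{5.5}$$
Integrating over level sets, we obtain
$$E\prod_th_t(|X_t|)\ge\prod_tE\,h_t(|X_t|)$$
for all nonnegative nondecreasing functions $h_t$. Arias-de-Reyna (1998) proved this for even powers. The correlation inequality of Barthe and Cordero-Erausquin (2022) gives it, under integrability conditions, when $\log h_t(|\cdot|)$ is subharmonic. Here monotonicity is enough.

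The real analogue of (5.5) is false. Project a standard normal vector in $\mathbb R^2$ on three lines at angles of $60^\circ$ to one another. All three projections exceed $r$ in absolute value only if the vector has length greater than $2r$, an event of probability $e^{-2r^2}$. The product of the three separate probabilities is $e^{-(3/2+o(1))r^2}$ as $r\to\infty$.
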